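# The Computational Threshold of Mirror Descent over the Pure Strategies of a Finite Controlled Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nazin and Miller use mirror descent to control a Markov chain with $K$ states, $N$ actions and unknown mean losses. Their mirror step averages $N^K$ pure strategies with Gibbs weights. We ask for which chains this step can be computed. Let $S_{ij}$ be the largest relative change in the stationary probability of state $j$ caused by changing the action in another state $i$, and let $\kappa=\lambda_{\max}(S+S^T)$. There is an exact threshold $\kappa_N=2/\sqrt{v_N}$, where $v_N$ is the largest variance of $\ln q$ under a distribution $q$ on $N$ points. In particular, $\kappa_2\approx3.018$. Below the threshold the step can be approximated in polynomial time, for all losses and at all temperatures. At every level above it the step is NP-hard, even for chains that become stationary after two transitions.

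## 1. INTRODUCTION

The stationary regimes of a controlled Markov chain (CMC) form a polytope on which the mean loss is linear. Nazin and Miller (2011) treat unknown losses by a Mirror Descent Algorithm (MDA). It gives each vertex of this polytope a weight exponential in its estimated loss, and applies the control that corresponds to the weighted average. The method is intended for large state sets. Its average, however, has exponentially many terms.

Such averages are sometimes easy. This is so for paths in a graph [Takimoto and Warmuth (2003)] and for strategies in a game tree [Farina et al. (2022)]. For a CMC the best vertex is found by linear programming, so one may hope that the average is easy too. Exponential weighting of pure strategies also appears in online control, where it is listed with exponential cost [Dai et al. (2022)], and in planning by inference [Tolpin (2026)].

The closest complexity result we know is that of Abel et al. (2021): counting exactly the pure strategies below a given performance level is #P-hard. It says nothing about approximation. Talwar (2019) separates sampling from optimization for other objectives, with a threshold in the temperature.

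We find that the complexity for a CMC is governed by how strongly single decisions move the stationary distribution, and we determine the critical value for every $N$. Below it, neither the losses nor the temperature matter.

Two tools come from the theory of spin systems. Leake and Oveis Gharan (2025) derive rapid mixing from bounds on pairwise conditional correlations, and Guo and Zhang (2026) give the spectral gap estimate that we use. Galanis et al. (2024) prove hardness for Ising models by weakly coupling Curie–Weiss blocks, and we borrow this device. Neither line of work concerns controlled chains, whose Gibbs energy is a ratio of determinants and has unbounded interactions of all orders. The main new ingredient is a correlation inequality with a sharp constant in which the losses do not appear (Lemma 1). The second is a family of chains that makes this constant the threshold of hardness.

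## 2. STATEMENT OF PROBLEM

### 2.1 Preliminary assumptions

There are $K\ge2$ states and $N\ge2$ actions. Action $\ell$ moves state $i$ to state $j$ with a known probability $\pi_{ij}^\ell$. A stationary strategy is a stochastic $K\times N$ matrix $d$, and its transition matrix $\Pi(d)$ has entries $\sum_\ell d^{i\ell}\pi_{ij}^\ell$. A pure strategy is a point $x\in X\triangleq\{1,\dots,N\}^K$. Throughout, we assume regularity.

**A1.** For each $x\in X$ the matrix $\Pi(x)$ is irreducible and aperiodic.

Let $p(x)$ be its stationary distribution. Put $c_-\triangleq\min_{i,x}p_i(x)$ and $c^{i\ell}(x)\triangleq p_i(x)\mathbf 1\{x_i=\ell\}$. The matrices $c(x)$ lie in the polytope

$$C\triangleq\Big\{c\ge0\ \Big|\ \sum_{i,\ell}c^{i\ell}=1,\quad \sum_\ell c^{j\ell}=\sum_{i,\ell}\pi_{ij}^\ell c^{i\ell}\ \ \forall j\Big\}.$$

A point $c\in C$ is realized by the strategy

$$d^{i\ell}=c^{i\ell}\Big/\sum_m c^{im}.\tag{1}$$

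### 2.2 The mirror step

For $z\in\mathbb R^{K\times N}$ define the Gibbs distribution and the mirror map

$$\mu_z(x)\propto e^{-\langle z,c(x)\rangle},\qquad \Gamma(z)\triangleq\sum_{x\in X}\mu_z(x)\,c(x).\tag{2}$$

The MDA divides a horizon $T$ into blocks of length $L$ and keeps a dual matrix $\zeta$, initially zero. At the start of a block it computes $c=\Gamma(\zeta/\beta)$, where $\beta$ is the temperature, and it uses (1) throughout the block. A loss $\xi_t$ observed in state $i$ under action $\ell$ adds $\xi_t/c^{i\ell}$ to $\zeta^{i\ell}$. Nazin and Miller take $L\sim T^{1/3}$ and $\beta\sim T^{2/3}$, up to logarithmic factors.

Our problem is to approximate $\Gamma(z)$, given rational $\pi$ and $z$.

### 2.3 Sensitivity of the chain

Put $S_{ii}\triangleq0$ and, for $i\ne j$,

$$S_{ij}\triangleq\max\Big\{\frac{p_j(x)}{p_j(x')}-1\ \Big|\ x\text{ and }x'\text{ agree outside state }i\Big\}.$$

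The *sensitivity* of the chain is $\kappa\triangleq\lambda_{\max}(S+S^T)$. It depends on the transition probabilities only. Finally, let

$$v(b)\triangleq\frac{(N-1)\,b^2e^b}{(e^b+N-1)^2},\qquad v_N\triangleq\max_{b>0}v(b),\qquad \kappa_N\triangleq\frac2{\sqrt{v_N}}.$$

Then $\kappa_2\approx3.018$, $\kappa_3\approx2.29$, and $\kappa_N\sim8/\ln N$ as $N\to\infty$.

## 3. MAIN RESULT

We begin with two known facts. The second is due to Reeb and Wolf (2015).

**Proposition 1.** (i) The vertices of $C$ are the $N^K$ points $c(x)$. (ii) Every probability vector $q$ on $N$ points satisfies $\operatorname{Var}_q(\ln q)\le v_N$.

*Remark 1.* By (i), formula (2) is the mirror map of Nazin and Miller (2011). The logarithm of the number of vertices, which enters their proof, is $K\ln N$ rather than $\ln(NK)$. We do not use their bound on the losses.

The *Gibbs sampler* is the Markov chain on $X$ that picks a state $i$ uniformly and redraws $x_i$ from $\mu_z$, conditionally on the other actions.

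**Theorem 1.** Let $\kappa\le(1-\delta)\kappa_N$ with $\delta>0$. Then for every $z$ the Gibbs sampler has spectral gap at least $\delta/K$. For $\varepsilon\in(0,1)$, the algorithm of Section 4 returns $\hat c\in C$ with

$$\mathbb E\,\|\hat c-\Gamma(z)\|_1\le\varepsilon,$$

in time polynomial in the input length, $1/\delta$ and $1/\varepsilon$.

**Theorem 2.** Fix $N\ge2$ and $\bar\kappa>\kappa_N$. Given a chain with $\kappa\le\bar\kappa$, a state $i$ and a matrix $z$, let $d$ correspond to $\Gamma(z)$ by (1). It is NP-hard to distinguish $d^{i1}>0.99$ from $d^{i1}<0.01$. This remains true for chains such that

- (a) all transition probabilities are at least $1/(4K)$;
- (b) under every stationary strategy, the law of the state is exactly stationary after two transitions.

Among these chains there are arbitrarily large ones on which the Gibbs sampler, for some $z$, has spectral gap at most $\exp(-K^{1/4})$.

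*Remark 2.* An $\ell_1$ error $\varepsilon$ in $c$ gives an error at most $2\varepsilon/c_-$ in each row of $d$, and (a) implies $c_-\ge1/(4K)$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has the guarantee of Theorem 1 with a larger constant in place of $\kappa_N$. By (a) and (b), the hardness is caused neither by rarely visited states nor by slow mixing of the controlled chain.

The hard matrices $z$ cannot be dismissed as inputs that the MDA never meets. Its own dual variable reaches their neighbourhood.

**Theorem 3.** Fix $N\ge2$ and $\bar\kappa>\kappa_N$. Let the MDA use any efficiently computable tuning with $T^{1/4}\le L\le T^{1/2}$ and $T^{3/5}\le\beta\le T^{3/4}$. Suppose that a randomized procedure generates its trajectory within total variation $1/4$, for all chains with $\kappa\le\bar\kappa$ and all deterministic losses in $[0,1]$. If the procedure runs in time polynomial in the input length and $T$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

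*Remark 3.* As an example for Theorem 1, let $\pi_{ij}^\ell=(1-\gamma)/K+\gamma q_{ij}^\ell$. Suppose that the kernel $q$ follows the edges of an undirected graph with adjacency matrix $A$ and maximal degree $\Delta$, and that $\alpha=\gamma\Delta<1$. The row vector $Kp(x)^T/(1-\gamma)=\mathbf 1^T(I-\gamma Q(x))^{-1}$ has entries in $[1,(1-\alpha)^{-1}]$. The resolvent identity then gives $S\le(1-\alpha)^{-1}\gamma A(I-\gamma A)^{-1}$ entrywise, so $\kappa\le2\alpha/(1-\alpha)^2$. For $N=2$ the theorem therefore applies whenever $\gamma\Delta\le0.45$, for any number of states.

## 4. DEFINITION OF THE STRATEGY

The strategy for one block is obtained from $z=\zeta/\beta$ as follows.

1. By linear programming, find a vertex $c(x^*)$ that minimizes $\langle z,c\rangle$ on $C$.
2. Make $n_1$ independent runs from $x=x^*$. In each run, repeat $n_2$ times:
   - (a) draw a state $i$ uniformly;
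   - (b) compute $H_\ell=\langle z,c(x)\rangle$ for each of the $N$ choices $x_i=\ell$;
   - (c) set $x_i=\ell$ with probability proportional to $e^{-H_\ell}$.
3. Output the average $\hat c$ of the $n_1$ final points $c(x)$, and the strategy given by (1).

The parameters are

$$n_1=\Big\lceil\frac{4KN}{\varepsilon^2}\Big\rceil,\qquad n_2=\Big\lceil\frac K\delta\Big(K\ln N+\ln\frac4\varepsilon\Big)\Big\rceil.\tag{3}$$

*Remark 4.* Step 2(b) solves $N$ rational linear systems. In step 2(c) we subtract $\min_\ell H_\ell$ and draw with total variation error at most $\varepsilon/(8n_2)$. Both steps take polynomial time. The numbers (3) do not depend on $z$, on $c_-$, or on the mixing time of the chain.

## 5. CONCLUSIONS

Finding the best pure strategy of a CMC is always easy. Averaging the pure strategies with Gibbs weights passes from polynomial time to NP-hardness at sensitivity $2/\sqrt{v_N}$. The obstacle belongs to this mirror map and not to the control problem: an entropy placed directly on $c$, as in Zimin and Neu (2013), leads to a convex program of polynomial size. We have not treated the boundary case $\kappa=\kappa_N$, or the accumulation of the errors of Theorem 1 along a run of the MDA.

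## REFERENCES

Abel, D., et al. (2021). Bad-policy density: a measure of reinforcement learning hardness. arXiv:2110.03424.

Barra, A., Bernacchia, A., Santucci, E., and Contucci, P. (2012). On the equivalence of Hopfield networks and Boltzmann machines. *Neural Networks*, 34.

Dai, Y., Luo, H., and Chen, L. (2022). Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. arXiv:2205.13451.

Farina, G., Lee, C.-W., Luo, H., and Kroer, C. (2022). Kernelized multiplicative weights for 0/1-polyhedral games. *Proc. ICML*.

Galanis, A., Kalavasis, A., and Kandiros, A.V. (2024). On sampling from Ising models with spectral constraints. arXiv:2407.07645.

Garey, M.R., Johnson, D.S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.

Guo, H. and Zhang, X. (2026). Approximating spin systems on planar graphs. arXiv:2608.06172.

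Leake, J. and Oveis Gharan, S. (2025). Trickle-down theorems via C-Lorentzian polynomials II: pairwise spectral influence and improved Dobrushin's condition. arXiv:2510.06549.

Nazin, A.V. and Miller, B.M. (2011). Mirror descent algorithm for homogeneous finite controlled Markov chains with unknown mean losses. *Proc. 18th IFAC World Congress*.

Reeb, D. and Wolf, M.M. (2015). Tight bound on relative entropy by entropy difference. *IEEE Trans. Information Theory*, 61.

Takimoto, E. and Warmuth, M.K. (2003). Path kernels and multiplicative updates. *J. Machine Learning Research*, 4.

Talwar, K. (2019). Computational separations between sampling and optimization. arXiv:1911.02074.

Tolpin, D. (2026). MDP planning as policy inference. arXiv:2602.17375.

Zimin, A. and Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *Proc. NIPS*.

## Appendix A. PROOFS

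### A.1 Proof of Proposition 1

(i) The row sums of any $c\in C$ form a stationary distribution of some $\Pi(d)$, so they are positive by A1. One of the $K+1$ equations defining $C$ is redundant, so a vertex has at most $K$ nonzero entries. It therefore has exactly one in each row and equals some $c(x)$. Conversely, $c(x)$ is the only point of $C$ supported on the pairs $(i,x_i)$, so it is a vertex.

(ii) On the support of a maximizer $q$, the Lagrange condition is a quadratic equation in $\ln q_\ell$. Hence $q$ takes at most two positive values. Suppose that it takes two, and let $r$ be the total mass at the smaller one. The ratio of the larger value to the smaller is at most $e^b\triangleq(N-1)(1-r)/r$. Thus the variance is at most $r(1-r)b^2=v(b)$. ▲

### A.2 Auxiliary Lemmas

**Lemma 1.** Let $i\ne j$, and let $\mu$ be the law of $(x_i,x_j)$ under $\mu_z$, given any values of the other actions. Then for all functions $f,g$,

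$$|\operatorname{Cov}_\mu(f(x_i),g(x_j))|\le\frac{S_{ij}+S_{ji}}{\kappa_N}\sqrt{\operatorname{Var}_\mu f\,\operatorname{Var}_\mu g}.$$

*Proof. Step 1: the energy is a ratio of sums.* Write $x_i=\ell$, $x_j=m$ and $H(\ell,m)=\langle z,c(x)\rangle$. Regard $z$ as a matrix of losses. Let $u_\ell$ be the mean time to reach $j$ from $i$, and $\alpha_\ell$ the mean loss collected before arrival. Neither depends on $m$. Define $w_m$ and $\gamma_m$ in the same way for the passage from $j$ to $i$. The renewal-reward theorem for the cycle $i\to j\to i$ gives

$$H(\ell,m)=\frac{\alpha_\ell+\gamma_m}{D(\ell,m)},\qquad D(\ell,m)\triangleq u_\ell+w_m.$$

Likewise, $p_jD$ is the mean number of visits to $j$ in a cycle, and this number depends on $m$ only. Put $D_0=\min D$ and $\operatorname{osc}=\max-\min$. Varying $\ell$ at the $m$ with the smallest $w_m$, and then exchanging the roles of $i$ and $j$, we get

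$$\operatorname{osc}u\le S_{ij}D_0,\qquad \operatorname{osc}w\le S_{ji}D_0.\tag{A.1}$$

*Step 2: mixed differences.* For a quadruple $(\ell,\ell',m,m')$ put $\Delta u=u_{\ell'}-u_\ell$ and $\Delta w=w_{m'}-w_m$, and define $\Delta f,\Delta g$ similarly. Let

$$a=H(\ell',m)-H(\ell,m),\qquad b=H(\ell,m')-H(\ell,m),$$

$$\eta=H(\ell',m')-H(\ell,m)-a-b.$$

The function $D(\cdot,\cdot)\,[H(\cdot,\cdot)-H(\ell,m)]$ is a sum of two functions of one argument each, and it vanishes at $(\ell,m)$. Hence

$$D(\ell',m')(a+b+\eta)=D(\ell',m)\,a+D(\ell,m')\,b,$$

that is, $D(\ell',m')\eta=-a\Delta w-b\Delta u$. Consequently, for $s,t\in[0,1]$,

$$\big[D(\ell',m')-s\Delta w-t\Delta u\big]\,\eta=-(a+s\eta)\Delta w-(b+t\eta)\Delta u.$$

The bracket is a convex combination of values of $D$, so it is at least $D_0$. With $a_*=\min_s|a+s\eta|$ and $b_*=\min_t|b+t\eta|$ we obtain

$$D_0|\eta|\le a_*|\Delta w|+b_*|\Delta u|.\tag{A.2}$$

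*Step 3: a formula for the covariance.* Let $\operatorname{lm}(y,y')=(y-y')/(\ln y-\ln y')$ be the logarithmic mean, with $\operatorname{lm}(y,y)=y$. Put

$$W=\operatorname{lm}\big(\mu(\ell,m)\mu(\ell',m'),\ \mu(\ell,m')\mu(\ell',m)\big).$$

The first argument minus the second equals $-\eta W$. Start from $2\operatorname{Cov}(f,g)=\sum\mu(\ell,m)\mu(\ell',m')\Delta f\Delta g$, where the sum is over all quadruples. Adding the same identity with $m$ and $m'$ exchanged gives

$$4\operatorname{Cov}(f,g)=-\sum\eta\,W\,\Delta f\,\Delta g.\tag{A.3}$$

*Step 4: bounds on the weights.* Fix $\ell,\ell'$ and put $q_t=(1-t)\mu(\cdot\mid\ell)+t\mu(\cdot\mid\ell')$. Then

$$\frac{d}{dt}\ln\frac{q_t(m)}{q_t(m')}=\frac{q_1(m)q_0(m')-q_0(m)q_1(m')}{q_t(m)\,q_t(m')}.$$

Thus $\ln(q_t(m)/q_t(m'))$ moves monotonically from $b$ to $b+\eta$, and its absolute value is always at least $b_*$. Integrating the display, with the case of a zero numerator following by continuity, and then using Jensen's inequality, we get

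$$\frac W{\mu(\ell)\mu(\ell')}=\Big(\int_0^1\frac{dt}{q_t(m)q_t(m')}\Big)^{-1}\le\int_0^1q_t(m)q_t(m')\,dt.$$

For any function $h$ we have $\sum_{m,m'}q_t(m)q_t(m')(h(m)-h(m'))^2=2\operatorname{Var}_{q_t}h$. Take $h=\ln q_t$ and apply Proposition 1(ii). Then take $h=w$ and use $\operatorname{Var}w\le(\operatorname{osc}w)^2/4$. This gives

$$\sum_{m,m'}Wb_*^2\le2v_N\,\mu(\ell)\mu(\ell'),\qquad \sum_{m,m'}W(\Delta w)^2\le\tfrac12(\operatorname{osc}w)^2\mu(\ell)\mu(\ell').$$

By symmetry, the corresponding bounds hold for $a_*$ and $\Delta u$ when $m,m'$ are fixed.

*Step 5: conclusion.* By the Cauchy–Schwarz inequality and Step 4,

$$\begin{aligned}\sum Wb_*|\Delta u\,\Delta f\,\Delta g|&\le\Big(\sum Wb_*^2(\Delta f)^2\Big)^{1/2}\Big(\sum W(\Delta u)^2(\Delta g)^2\Big)^{1/2}\\&\le2\sqrt{v_N}\,(\operatorname{osc}u)\sqrt{\operatorname{Var}f\operatorname{Var}g}.\end{aligned}$$

The sum with $a_*|\Delta w|$ obeys the same bound with $\operatorname{osc}w$. Insert (A.2) into (A.3) and apply (A.1). ▲

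The next lemma is the estimate of Guo and Zhang (2026). We include a proof for completeness.

**Lemma 2.** Let $\mu$ be a positive distribution on $X$. Let $\rho$ be a symmetric nonnegative matrix with zero diagonal and $\lambda_{\max}(\rho)<1$. Suppose that for $i\neq j$, given the other coordinates, any functions of $x_i$ and of $x_j$ have correlation at most $\rho_{ij}$. Then the Gibbs sampler has spectral gap at least $(1-\lambda_{\max}(\rho))/K$.

*Proof.* Let $A_if=f-\mathbb E(f\mid x_k,\ k\ne i)$, an orthogonal projection in $L^2(\mu)$. The sampler is $I-A/K$, where $A=\sum_iA_i$.

Fix $i\ne j$ and condition on the other coordinates. Let $U$ and $V$ be the spaces of centered functions of $x_j$ and of $x_i$, respectively. Since $A_if-A_jf\in U+V$, we can write $A_if=f_1+F$ and $A_jf=f_1+G$ with $f_1\perp U+V$ and $F,G\in U+V$. Here $F\perp U$ and $G\perp V$.

Thus $F=y-\operatorname{proj}_Uy$ for some $y\in V$, and

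$$\langle F,y\rangle=\|F\|^2\ge(1-\rho_{ij}^2)^{1/2}\|F\|\,\|y\|.$$

So the component of $F$ orthogonal to $V$ has norm at most $\rho_{ij}\|F\|$, whence $\langle F,G\rangle\ge-\rho_{ij}\|F\|\|G\|$. It follows that

$$\langle A_if,A_jf\rangle\ge-\rho_{ij}\|A_if\|\,\|A_jf\|.$$

By Cauchy–Schwarz, this persists after averaging over the other coordinates. Summing over $i,j$ gives

$$\|Af\|^2\ge(1-\lambda_{\max}(\rho))\sum_i\|A_if\|^2=(1-\lambda_{\max}(\rho))\langle f,Af\rangle.$$

Apply this to the eigenfunctions of $A$, whose kernel consists of the constants. ▲

### A.3 Proof of Theorem 1

Lemmas 1 and 2, with $\rho=(S+S^T)/\kappa_N$, give the gap $\delta/K$. The sampler is an average of orthogonal projections, so its spectrum is nonnegative. Also $\mu_z(x^*)\ge N^{-K}$. After $n_2$ steps, its total variation distance from $\mu_z$ is therefore at most

$$\tfrac12N^{K/2}e^{-\delta n_2/K}\le\varepsilon/8.$$

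Rounding adds at most $\varepsilon/8$, so $\|\mathbb E\hat c-\Gamma(z)\|_1\le\varepsilon/2$. Since $\|c(x)\|_2\le1$, we also have $\mathbb E\|\hat c-\mathbb E\hat c\|_1\le\sqrt{KN/n_1}\le\varepsilon/2$. The running time follows from Remark 4. ▲

### A.4 Proof of Theorem 2

Since $\bar\kappa>2/\sqrt{v_N}$, there are rational $b,r>0$ with

$$2r<\bar\kappa,\qquad J\triangleq v(b)\,r^2>1.$$

Constants below depend only on $N,\bar\kappa,b,r$. For $m\in[-1,1]$, let $\varphi(m)$ be $Jm^2/2$ plus the entropy of a random sign with mean $m$. The derivative $Jm-\operatorname{artanh}m$ is strictly concave on $(0,1)$ and has one root $m_*$ there. Hence $\varphi''(m_*)<0$ and, for some $c_0>0$,

$$\varphi(m)\le\varphi(m_*)-c_0(|m|-m_*)^2.\tag{A.4}$$

Deciding whether a graph $(V,E)$ has a cut with at least $k$ edges is NP-hard [Garey et al. (1976)]. We may assume $1\le k\le|E|$. By adding isolated vertices, we may also assume that $n=|V|$ is large and even. By bisection, compute in polynomial time a rational $h$ with

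$$\big|h-m_*n+m_*^2(k-\tfrac12)/n\big|\le m_*^2/(4n).\tag{A.5}$$

*Step 1: affine forms.* Let $\mathcal I$ consist of a state $0$ and, for each $v\in V$, a group of $M=n^8$ states. Put $s(1)=1$ and $s(\ell)=-1$ for $\ell\ge2$. For $i\in\mathcal I$ write $\sigma_i=s(x_i)$, and let $m_v$ be the average of $\sigma$ over group $v$. Introduce the forms

$$\begin{aligned}Y_v&=r\big(n^4m_v+(1-\sigma_0)/n\big),&&v\in V,\\ Y_{uv}&=rn\,(m_u-m_v),&&uv\in E,\\ Y_0&=r\big(\sigma_0/n+n^4h\big).\end{aligned}$$

Index them by $e$ and write $Y_e=(B\sigma)_e+y_e$. All of them are $O(n^5)$.

The matrix $|B|$ of absolute values is a sum of three parts. The terms $rn^4m_v$ contribute spectral norm $r$. The column of state $0$ has norm $r\sqrt{n+1}/n$. The edge forms have Frobenius norm at most $r/n^2$. Hence $\||B|\|\le r+o(1)$.

*Step 2: the chain.* Put $R=2n^{12}$. For each $e$, add a set $\mathcal O_e$ of $R^2$ states, half with label $\epsilon_j=1$ and half with label $\epsilon_j=-1$. Let $\mathcal O=\bigcup_e\mathcal O_e$, so that $K=O(n^{26})$. Let the distribution $\nu$ spread mass $1/2$ uniformly on each of $\mathcal I$ and $\mathcal O$. Define

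$$\pi_{ij}^\ell=\nu_j\Big(1+\frac{2\epsilon_j}R\big(|\mathcal I|B_{ei}\,s(\ell)+y_e\big)\Big)\quad\text{for }i\in\mathcal I,\ j\in\mathcal O_e,$$

and $\pi_{ij}^\ell=\nu_j$ otherwise. The rows sum to one. Moreover $\pi_{ij}^\ell=\nu_j(1+O(n^{-4}))$, which gives A1 and (a).

For every $d$ we have $\Pi(d)=\mathbf 1\nu^T+F$, where $F\mathbf 1=0$ and $F$ is supported on $\mathcal I\times\mathcal O$. Thus $F^2=0$ and $\Pi(d)^2=\mathbf 1(\nu^T+\nu^TF)$. This gives (b), together with

$$p_i(x)=\nu_i\quad(i\in\mathcal I),\qquad p_j(x)=\nu_j(1+\epsilon_jY_e/R)\quad(j\in\mathcal O_e).$$

Therefore $S$ is supported on $\mathcal I\times\mathcal O$, and $S_{ij}\le(2+o(1))|B_{ei}|/R$ for $j\in\mathcal O_e$. Each form occurs $R^2$ times, so

$$\kappa=\|S\|\le(2+o(1))\,\||B|\|\le\bar\kappa.$$

*Step 3: the Gibbs distribution.* Choose a rational $g\ge0$ within $1/|\mathcal I|$ of $\ln(N-1)$. Let $z$ vanish for action 1 and at state $0$. For $\ell\ge2$, put $z^{i\ell}=g/\nu_i$ on $\mathcal I\setminus\{0\}$ and $z^{j\ell}=b/\nu_j$ on $\mathcal O$.

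We sum out the actions in $\mathcal O$, much as one sums out the hidden units of a Boltzmann machine [Barra et al. (2012)]. Let $f(t)=\ln(1+(N-1)e^{-bt})$. Then $f''(1)=v(b)$ and $f^{(4)}$ is bounded. The logarithm of the sum is

$$\sum_e\frac{R^2}2\Big[f\Big(1+\frac{Y_e}R\Big)+f\Big(1-\frac{Y_e}R\Big)\Big]=\text{const}+\frac{v(b)}2\sum_eY_e^2+O(1),\tag{A.6}$$

because $\sum_eY_e^4/R^2=o(1)$. Here "const" means independent of $\sigma$. By the choice of $g$, summing over the actions in $\mathcal I$ that are compatible with $\sigma$ contributes a factor $e^{O(1)}$. Expanding the squares gives

$$\ln\mu_z(\sigma)=\text{const}+\frac{JM}2\sum_vm_v^2+Jn^3\,\Phi(m,\sigma_0)+O(1),\tag{A.7}$$

where

$$\Phi(m,\sigma_0)=\frac1{2n}\sum_{uv\in E}(m_u-m_v)^2+(1-\sigma_0)\sum_vm_v+h\sigma_0.$$

*Step 4: the action at state $0$.* Let $\Phi_\pm$ be the maximum of $\Phi(m,\pm1)$ over $m\in\{-m_*,m_*\}^V$. There are $(M+1)^n$ possible vectors $m$. The entropy estimate for binomial coefficients therefore gives

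$$\ln\mu_z(\sigma_0=\pm1)=\text{const}+\max_m\Big[M\sum_v\varphi(m_v)+Jn^3\Phi(m,\pm1)\Big]+O(n\ln n).$$

The function $\Phi$ is 4-Lipschitz in each $m_v$. By (A.4), moving $m_v$ a distance $t$ from the nearer of $\pm m_*$ raises the bracket by at most $4Jn^3t-c_0Mt^2\le O(n^{-2})$. Rounding all coordinates $\pm m_*$ to possible values lowers it by $O(1)$. Hence

$$\ln\frac{\mu_z(\sigma_0=1)}{\mu_z(\sigma_0=-1)}=Jn^3(\Phi_+-\Phi_-)+O(n\ln n).$$

If $k_*$ is the size of a maximum cut, then $\Phi_+=2m_*^2k_*/n+h$. For $\sigma_0=-1$, making $t$ coordinates negative cuts at most $tn$ edges. This gains at most $2m_*^2t$ in the first term of $\Phi$ and loses $4m_*t$ in the second. Thus $\Phi_-=2m_*n-h$. By (A.5),

$$\Big|\Phi_+-\Phi_--\frac{2m_*^2}n\Big(k_*-k+\frac12\Big)\Big|\le\frac{m_*^2}{2n}.$$

Since $p_0(x)$ is constant, $d^{01}=\mu_z(\sigma_0=1)$. We conclude that

$$d^{01}\ge1-e^{-\Omega(n^2)}\ \text{ if }k_*\ge k,\qquad d^{01}\le e^{-\Omega(n^2)}\ \text{ if }k_*<k.\tag{A.8}$$

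This proves NP-hardness.

*Step 5: slow mixing.* Take $k_*\ge k$ and fix $v\in V$. By (A.4), (A.7) and $\Phi=O(n)$, the event $m_v=0$ has probability $e^{-\Omega(M)}$. For $\sigma_0=1$, expression (A.7) is even in $m$ up to $O(1)$. So the event $m_v>0$ has probability bounded away from 0 and 1. As $M$ is even, the sampler can leave this event only by entering $m_v=0$. Using its indicator as a test function, we bound the gap by $e^{-\Omega(n^8)}\le\exp(-K^{1/4})$. ▲

### A.5 Proof of Theorem 3

Use the chain and the matrix $z$ of A.4. Let $\Lambda=\max z^{i\ell}=\Theta(K)$, take the deterministic losses $a=z/\Lambda$, and put $T=K^{12}$. Then $K^3\le L\le K^6$ and $K^7\le\beta\le K^9$. After $s$ blocks, write

$$\zeta/\beta=\lambda_sz+\mathcal E_s,\qquad\lambda_s=sL/(\Lambda\beta).$$

Put $\bar s=\lceil\Lambda\beta/L\rceil$. For large $n$ we have $\lambda_{\bar s}\le2$ and $(\bar s+1)L\le T$.

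We first show that, for $\lambda\in[0,2]$ and $\|\mathcal E\|_\infty\le1$,

$$\Gamma(\lambda z+\mathcal E)^{i\ell}=\Omega(1/K)\quad\text{for all }i\ne0\text{ and all }\ell.\tag{A.9}$$

Each $c(x)$ is a probability vector, so $\mathcal E$ changes Gibbs probabilities by a factor at most $e^2$. We may thus take $\mathcal E=0$. Changing one action in $\mathcal O$ changes the energy by $O(1)$. For $i\in\mathcal I\setminus\{0\}$, formula (A.6) holds with $f(\lambda\,\cdot)$ in place of $f$ and the bounded number $\lambda^2f''(\lambda)$ in place of $v(b)$. Changing $\sigma_i$ changes $\sum_eY_e^2$ by $O(1)$, and the state's own energy is at most $2g$. In both cases each action has probability $\Omega(1)$, and (A.9) follows from $c_-\ge1/(4K)$.

Row $0$ of $\mathcal E_s$ is zero, because state $0$ has no losses. In the other rows, a block adds

$$a^{i\ell}\big(n^{i\ell}/c^{i\ell}-L\big)/\beta$$

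to $\mathcal E_s^{i\ell}$, where $n^{i\ell}$ counts the visits to $(i,\ell)$ in that block.

Condition on the history at the start of the block. By (b), we have $|\mathbb En^{i\ell}-Lc^{i\ell}|\le2$. Visits at least three steps apart are independent, so $\operatorname{Var}n^{i\ell}\le5L$. As long as $\|\mathcal E_s\|_\infty\le1$, bound (A.9) shows that the increment has conditional mean $O(K/\beta)$ and conditional variance $O(K^2L/\beta^2)$.

Stop the process when $\|\mathcal E_s\|_\infty$ first exceeds 1. Over $\bar s=O(K\beta/L)$ blocks, the conditional means sum to $O(K^2/L)=o(1)$ and the conditional variances sum to $O(K^3/\beta)$. Apply Doob's maximal inequality to each of the $KN$ entries. The probability of stopping by block $\bar s$ is then $O(K^4/\beta)=o(1)$.

Outside this event, $\|\zeta/\beta-z\|_\infty\le1+L/\beta\le2$ after $\bar s$ blocks. The Gibbs probabilities then differ from those of $\mu_z$ by a factor at most $e^4$, so (A.8) holds for the strategy of the next block. That block visits state $0$ with probability at least $1-(1-\frac1{2K})^{L-1}=1-o(1)$. With probability $1-o(1)$, the action at the first such visit equals 1 if and only if $k_*\ge k$.

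A simulation within total variation $1/4$ thus decides the cut problem in polynomial time with probability at least $3/4-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ▲
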